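# Which proximal step sizes allow acceleration? The high-accuracy complexity of ill-conditioned regularized finite sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stochastic splitting methods such as Prox2-SAGA minimize an average of $n$ losses plus a convex regularizer by evaluating proximal operators at one common step size $\gamma$. We determine how fast any randomized algorithm can be with these operators. Let the losses be $L$-smooth and $\mu$-strongly convex, with known constants and $\kappa=L/\mu\ge n+1$. Let the dimension be unrestricted, and let the target mean-square error $\epsilon$, relative to an initial primal-dual radius, be polynomially small in the problem parameters. Then the optimal number of proximal calls is

$$\Theta\Big(\Big(\sqrt{n\kappa}+n\sqrt{\min\{\gamma L,\kappa\}}+\sqrt{\gamma L}+\frac1{\sqrt{\gamma\mu}}\Big)\log\frac1\epsilon\Big).$$

Up to constant factors, the accelerated cost $\sqrt{n\kappa}\log(1/\epsilon)$ is therefore attainable exactly when $1/(nL)\le\gamma\le1/(n\mu)$. By $\gamma=1/\mu$, the whole $\sqrt n$ advantage of stochastic methods is lost. The lower bound needs no linear-span assumption. The upper bound comes from a single-loop method that uses the optimal order of calls for every loss and for the regularizer simultaneously.

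**Keywords** Oracle complexity · Lower bound · Finite sum · Proximal operator · Acceleration

## 1 Introduction

Regularized empirical risk minimization is the problem

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+h(x).\tag{1}$$

We take each loss $f_i$ to be $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$, and $h$ to be proper, closed and convex. Write $\kappa=L/\mu$.

Liu et al. (2019) proposed Prox2-SAGA for (1). Each iteration evaluates the proximal operators of one loss and of $h$, both at a step size $\gamma$ that is the method's only parameter. Their Theorem 2 gives the complexity $\mathcal O((n+\kappa)\log(1/\epsilon))$. Their Remark 1, which we neither use nor verify, asserts $\mathcal O((n+\sqrt{n\kappa})\log(1/\epsilon))$ for a larger step. Both step size rules are capped at $1/(n\mu)$.

This raises the question of how far such guarantees can be improved when the operators are kept and the algorithm around them is arbitrary. The question also matters when changing $\gamma$ is expensive, for example when a proximal operator relies on a stored matrix factorization. The lower bound of Woodworth and Srebro (2016) allows every step size, so it cannot distinguish good values of $\gamma$ from bad ones.

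Our results concern the mean-square distance to the solution in unrestricted dimension, with known smoothness and strong convexity constants.

- We assign to each function a number $c_i$ that depends on its step size. We give a method that calls function $i$ an expected $(\sqrt{c_i}+1)\log(1/\epsilon)$ times to leading order, for all $i$ at once and for any step sizes (Theorem 1).
- For polynomially small $\epsilon$, every algorithm needs nearly $\frac14(\sqrt{c_i}-1)\log(1/\epsilon)$ calls to each function with $c_i\ge2$, on one and the same instance (Theorem 2 and Corollary 1).
- For (1) with $\kappa\ge n+1$ and polynomially small $\epsilon$, this determines the complexity at every $\gamma$ (Theorem 3 and Table 1). In particular, no algorithm can raise the cap $1/(n\mu)$ by an unbounded factor and remain accelerated.
- For $n\ge2$ and $(1+\gamma L)/(1+\gamma\mu)\ge4$, the high-accuracy penalty for large steps on the losses persists when $h=0$ (Theorem 4).

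**Table 1** Optimal number of calls divided by $\log(1/\epsilon)$, up to absolute constants, under the hypotheses of Theorem 3

| Step size | Calls |
|---|---|
| $\gamma\le 1/(nL)$ | $1/\sqrt{\gamma\mu}$ |
| $1/(nL)\le\gamma\le1/(n\mu)$ | $\sqrt{n\kappa}$ |
| $1/(n\mu)\le\gamma\le1/\mu$ | $n\sqrt{\gamma L}$ |
| $1/\mu\le\gamma\le n^2/\mu$ | $n\sqrt\kappa$ |
| $\gamma\ge n^2/\mu$ | $\sqrt{\gamma L}$ |

## 2 Definitions and assumptions

### 2.1 Definitions

For a proper closed convex function $\varphi$ and $s>0$, let

$$\operatorname{prox}^s_\varphi(u)=\arg\min_p\Big\{\varphi(p)+\frac1{2s}\|p-u\|^2\Big\}.$$

If $p=\operatorname{prox}^s_\varphi(u)$, then the gradient mapping $(u-p)/s$ belongs to $\partial\varphi(p)$. The conjugate of $\varphi$ is $\varphi^*$. Logarithms are natural.

We work with a more general problem than (1):

$$\min_x\ \frac\mu2\|x\|^2+\sum_{i=0}^n\varphi_i(x).\tag{2}$$

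Here $\varphi_0$ is proper, closed and convex. For $i\ge1$, $\varphi_i$ is convex and $\ell_i$-smooth, with $0<\ell_i<\infty$. Put $\ell_0=\infty$, $1/\ell_0=0$, $L=\mu+\sum_{i\ge1}\ell_i$ and $\kappa=L/\mu$.

Function $i$ comes with a step size $s_i>0$. Define

$$m_i=\max\{1/\mu,s_i\},\qquad c_0=m_0\max\{L,1/s_0\},\qquad c_i=1+\ell_im_i\quad(i\ge1),\tag{3}$$

$$Q=\max\{n+1,\ c_0,\dots,c_n,\ \mu s_1,\dots,\mu s_n\},\qquad \theta(c)=\frac{\sqrt c-1}{\sqrt c+1}.$$

Note that $Q\ge2$ and $Q\ge c_0\ge\kappa$.

Problem (1) with step size $\gamma$ is the case

$$\varphi_0=h,\quad s_0=\gamma,\quad \varphi_i=\frac1n\Big(f_i-\frac\mu2\|\cdot\|^2\Big),\quad \ell_i=\frac{L-\mu}n,\quad s_i=\frac{n\gamma}{1+\gamma\mu}.\tag{4}$$

Indeed, the optimality conditions give $\operatorname{prox}^\gamma_{f_i}(u)=\operatorname{prox}^{s_i}_{\varphi_i}(u/(1+\gamma\mu))$, so the two oracles are equivalent. In this case $c_1=\dots=c_n=c_f$ and $c_0=c_h$, where

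$$c_f=1+(\kappa-1)\max\Big\{\frac1n,\frac{\gamma\mu}{1+\gamma\mu}\Big\},\qquad c_h=\max\Big\{\kappa,\gamma L,\frac1{\gamma\mu}\Big\}.\tag{5}$$

For the losses we interpret $\gamma=\infty$ as $s_i=n/\mu$. This is the oracle $\nabla f_i^*(v)=\operatorname{prox}^{n/\mu}_{\varphi_i}(v/\mu)$.

### 2.2 Assumptions

Let $x^\star$ solve (2). Put $g_i^\star=\nabla\varphi_i(x^\star)$ for $i\ge1$, and $g_0^\star=-\mu x^\star-\sum_{i\ge1}g_i^\star\in\partial\varphi_0(x^\star)$. As in Liu et al. (2019), the initial error involves both the solution and the optimal gradients. We assume

$$\|x^\star\|^2+\frac1\mu\sum_{i=1}^n\frac{\|g_i^\star\|^2}{\ell_i}\le R^2.\tag{6}$$

An algorithm knows the parameters and accesses the functions only through calls $u\mapsto\operatorname{prox}^{s_i}_{\varphi_i}(u)$. Its indices, query points, stopping time and output $\hat x$ are arbitrary measurable functions of a random seed and the earlier answers.

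An **$\epsilon$-solver** achieves $\mathbb E\|\hat x-x^\star\|^2\le\epsilon R^2$ on every instance satisfying (6), with an expected number of calls that is bounded uniformly over instances and dimensions. The **complexity** is the infimum of these bounds over all $\epsilon$-solvers.

In the lower bounds we also let the algorithm choose the step of each call adaptively from

$$\Gamma_i=\begin{cases}[s_i,\infty)&\text{if }s_i>1/\mu,\\ (0,s_0]&\text{if }i=0\text{ and }s_0<1/L,\\ (0,\infty)&\text{otherwise.}\end{cases}$$

The upper bound uses only the step $s_i\in\Gamma_i$.

## 3 Related work

### 3.1 Accelerated stochastic methods

With component gradients and a proximal operator of $h$ at a freely chosen step, the complexity $\mathcal O((n+\sqrt{n\kappa})\log(1/\epsilon))$ is attained by Katyusha (Allen-Zhu 2017) and by the randomized primal-dual gradient method (Lan and Zhou 2018). Point-SAGA (Defazio 2016) attains it with proximal operators of the losses when $h=0$.

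The closest upper bound for our oracle is that of Condat et al. (2025), which extends Mishchenko and Richtárik (2019). For (1) at any common step $\gamma$, their Theorem 3.1 gives $\mathcal O((1/(\gamma\mu)+n+n\gamma L)\log(1/\epsilon))$ calls. For $\kappa\ge n$, this is accelerated only when $\gamma$ has order $1/\sqrt{n\mu L}$. At $\gamma=1/(nL)$ and $\gamma=1/(n\mu)$, its leading factor has order $n\kappa$ and $\kappa$, respectively. Ours is $\sqrt{n\kappa}$ at both steps and everywhere between them.

Separate counts for different oracles are studied by Ivanova et al. (2020). Moving known quadratic terms between functions, or between their conjugates, is used by Zhou et al. (2020) and Briceño-Arias and Roldán (2026).

### 3.2 Lower bounds

Woodworth and Srebro (2016) prove that randomized algorithms need $\Omega(\sqrt{n\kappa}\log(1/\epsilon))$ calls at high accuracy when $\kappa/n$ is large enough. Their oracle supplies gradients and proximal points at all step sizes. For deterministic algorithms they obtain $\Omega(n\sqrt\kappa\log(1/\epsilon))$. Han et al. (2021) give further constructions for proximal incremental oracles. Our randomized bound exceeds the $\sqrt{n\kappa}$ bound outside the window $[1/(nL),1/(n\mu)]$.

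Wang and Zhang (2022) study unequal condition numbers and give gradient complexity bounds for the constrained separable problem dual to a finite sum. Theirs is the closest work to the endpoint $\gamma=\infty$ of Theorem 4.

Our hard instances use two classical ingredients. One is a chain split between functions (Arjevani and Shamir 2015; Woodworth and Srebro 2016). The other is Chebyshev approximation (Nemirovski and Yudin 1983). To handle arbitrary randomized algorithms, we adapt the random rotation argument behind the block Krylov reduction of Chewi et al. (2023); see also Dereziński et al. (2026). The version proved here covers several noncommuting resolvents with adaptive step sizes and preserves the number of calls to each.

## 4 Algorithm

The method makes one call at the available step $s_j$ satisfy the energy inequality of a call at a preferred step $\eta_j$, up to a term that telescopes. It does this by reusing the previous answer of the same oracle.

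For $0\le i\le n$, set

$$N_i=1+\sqrt{c_i},\qquad N=\sum_{i=0}^nN_i,\qquad \eta_i=\frac{m_i}{N_i},\qquad r_i=\frac{\eta_i+1/\ell_i}{s_i+1/\ell_i},\tag{7}$$

and let $\alpha_i=\max\{1,r_i\}$ and $\beta_i=\max\{1,1/r_i\}$.

---

**Algorithm 1**

Set $x=0$. For $i=0,\dots,n$, set $z_i=0$, $p_i=\operatorname{prox}^{s_i}_{\varphi_i}(0)$ and $g_i=-p_i/s_i$.

**for** $k=0,1,\dots$ **do**

1. Correct the multiplier of the regularizer:
$$z_0\leftarrow z_0-\frac1N\Big(\mu x+\sum_{i=0}^nz_i\Big).\tag{8}$$
2. With the corrected $z_0$, compute
$$y=x-\frac1{\mu N}\Big(\mu x+\sum_{i=0}^nz_i\Big).\tag{9}$$
3. Draw $j\in\{0,\dots,n\}$ with probability $N_j/N$ and make one call:
$$u=p_j+s_jg_j+\frac{y-p_j+\eta_j(z_j-g_j)}{\alpha_j},\qquad p_j^+=\operatorname{prox}^{s_j}_{\varphi_j}(u),\qquad g_j^+=\frac{u-p_j^+}{s_j}.\tag{10}$$
4. Compute
$$z_j^+=g_j+\beta_j(g_j^+-g_j),\qquad x^+=y-\frac{z_j^+-z_j}{\mu N_j}.\tag{11}$$
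5. Replace $(x,p_j,g_j,z_j)$ by $(x^+,p_j^+,g_j^+,z_j^+)$.

**end for**

---

Write $x^k$ for the value of $x$ after $k$ iterations. The relation $g_i\in\partial\varphi_i(p_i)$ holds throughout. The method stores $\mathcal O(n)$ vectors. If $\sum_iz_i$ is maintained, an iteration takes one oracle call and a constant number of vector operations.

## 5 Connection with other methods

### 5.1 Point-SAGA and Prox2-SAGA

If $s_j=\eta_j=1/(\mu N_j)$, then $\alpha_j=\beta_j=1$, and (10)–(11) become

$$x^+=\operatorname{prox}^{s_j}_{\varphi_j}(y+s_jz_j),\qquad z_j^+=z_j+(y-x^+)/s_j.$$

This is the Point-SAGA update with non-uniform sampling.

Prox2-SAGA, started from a zero table, is an algorithm in the sense of Section 2.2 that calls the regularizer at every iteration. Algorithm 1 samples the regularizer like any other function. Because $\varphi_0$ is not smooth, its calls alone do not contract $z_0$ in our analysis. Step (8) supplies that contraction.

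### 5.2 The randomized primal-dual gradient method

Let $j\ge1$ and $s_j\to0$. Then $\alpha_j\to\sqrt{c_j}$ and $\beta_j=1$. After the first update of index $j$, the limit of (10) evaluates $\nabla\varphi_j$ at the moving average $p_j+(y-p_j)/\sqrt{c_j}$. This is the mechanism of Lan and Zhou (2018).

When $s_j>\eta_j$, we use the conjugate mechanism and extrapolate the gradient mappings instead.

## 6 Theory

We first prove the inequality behind Algorithm 1 and construct the hard instances. The complexity bounds follow in Section 6.2.

### 6.1 Preliminaries

Since $\varphi_j^*$ is $1/\ell_j$-strongly convex, there is a proper closed convex function $\hat\varphi_j$ with $\hat\varphi_j^*=\varphi_j^*-\|\cdot\|^2/(2\ell_j)$. In particular, $\hat\varphi_0=\varphi_0$. Put

$$q_j=p_j-g_j/\ell_j,\qquad q_j^\star=x^\star-g_j^\star/\ell_j.$$

Then $g_j\in\partial\hat\varphi_j(q_j)$ and $g_j^\star\in\partial\hat\varphi_j(q_j^\star)$. Define $\omega_j=\max\{\alpha_j,\beta_j\}$ and

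$$B_j=\begin{cases}\hat\varphi_j(q_j)-\hat\varphi_j(q_j^\star)-\langle g_j^\star,q_j-q_j^\star\rangle&\text{if }r_j\ge1,\\ \hat\varphi_j^*(g_j)-\hat\varphi_j^*(g_j^\star)-\langle q_j^\star,g_j-g_j^\star\rangle&\text{if }r_j<1.\end{cases}$$

In both cases the subgradient inequality gives

$$0\le B_j\le\langle q_j-q_j^\star,g_j-g_j^\star\rangle.\tag{12}$$

The next inequality is of the "off-by-one" type used by Lessard et al. (2016).

**Lemma 1** (Change of step size) *We have $\omega_j\le N_j$. Moreover, $\xi_j=y-\eta_j(z_j^+-z_j)$ satisfies*

$$\langle\xi_j-x^\star,z_j^+-g_j^\star\rangle\ge\frac1{\ell_j}\|z_j^+-g_j^\star\|^2+\omega_jB_j^+-(\omega_j-1)B_j,\tag{13}$$

*where $B_j^+$ is $B_j$ evaluated at $(p_j^+,g_j^+)$.*

*Proof* Since $s_j\le m_j$, we have $1/r_j\le\max\{1,s_j/\eta_j\}\le N_j$. For $j\ge1$, $r_j\le1+\ell_j\eta_j=\sqrt{c_j}$. For $j=0$, $r_0=m_0/(s_0N_0)\le c_0/N_0\le N_0$. Thus $\omega_j\le N_j$.

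Drop the index, and put $\hat s=s+1/\ell$ and $\hat\eta=\eta+1/\ell$. Since $u=q^++\hat sg^+$, equation (10) reads

$$\alpha(q^+-q)+\alpha\hat s(g^+-g)=y+\eta z-q-\hat\eta g.$$

By construction $\alpha\hat s=\beta\hat\eta$, so (11) gives $\alpha\hat s(g^+-g)=\hat\eta(z^+-g)$. Hence $\xi-z^+/\ell=q+\alpha(q^+-q)$. The left side of (13) minus $\|z^+-g^\star\|^2/\ell$ therefore equals

$$\big\langle q^+-q^\star+(\alpha-1)(q^+-q),\ g^+-g^\star+(\beta-1)(g^+-g)\big\rangle.$$

If $r\ge1$, then $\beta=1$, and convexity of $\hat\varphi$ gives $\langle q^+-q,g^+-g^\star\rangle\ge B^+-B$. If $r<1$, then $\alpha=1$, and convexity of $\hat\varphi^*$ gives $\langle q^+-q^\star,g^+-g\rangle\ge B^+-B$. By (12), the last display is at least $B^++(\omega-1)(B^+-B)$ in either case. □

We now turn to lower bounds. A **quadratic instance** of (2) on $\mathbb R^M$ is built from positive semidefinite quadratic forms $\psi_0,\dots,\psi_n$, where $\psi_0$ may also contain the indicator of a linear subspace. One function is $\varphi_i=\psi_i-\langle b,\cdot\rangle$, and the others are $\varphi_i=\psi_i$. The maps $J_i(s)=\operatorname{prox}^s_{\psi_i}$ are linear, and a call at $v$ returns $J_i(s)(v+sb)$ or $J_i(s)v$.

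For a finite sequence $\tau$ of pairs $(i,s)$, define the **reachable space** $S(\tau)$ as follows. Start from $S=\operatorname{span}\{b\}$, and for each pair in turn replace $S$ by $S+J_i(s)S$.

**Lemma 2** (Removing the span assumption) *Fix a quadratic instance on $\mathbb R^M$ that satisfies (6) and has solution $x^\star$. Fix an integer $\bar K\ge0$ and $\delta\in(0,1)$. There is a random quadratic instance, with the same parameters and with solution $\tilde x^\star$, on which every algorithm has the following property with probability at least $1-\delta$. If it stops within $\bar K$ calls, having used the sequence $\tau$ of indices and steps, then*

$$\|\hat x-\tilde x^\star\|^2\ge\tfrac12\operatorname{dist}^2(x^\star,S(\tau)).$$

*Proof* Let $D\ge2M(\bar K+1)/\delta$ be an integer. On $\mathbb R^{M\times D}$ with the Frobenius norm, apply each $\psi_i$ to every column and sum, and use $be_1^{\mathsf T}$ as the linear term. The solution is $X^\star=x^\star e_1^{\mathsf T}$, condition (6) is unchanged, and $J_i(s)$ acts by left multiplication. Present this instance to the algorithm through a uniformly random linear isometry $O:\mathbb R^{M\times D}\to\mathbb R^{MD}$.

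We generate $O$ gradually, keeping a subspace $U$ on which it has been revealed. Initially $U=\operatorname{span}\{be_1^{\mathsf T}\}$. For a query $v$, we first reveal $O^{-1}v$ and add it to $U$. This determines the unrotated answer $Y$. We then reveal $OY$ and add $Y$ to $U$. The output $\hat x$ is treated as a last query, for which only $O^{-1}\hat x$ is revealed.

Each step evaluates $O$ or $O^{-1}$ at a vector determined by the seed and the data already revealed. By invariance of Haar measure, $O$ thus remains conditionally uniform among the isometries with the revealed restriction to $U$. In particular, if the $k$-th query $v$ lies outside $OU$, the component of $O^{-1}v$ in $U^\perp$ has a uniformly random direction. We generate this direction by projecting a fresh standard Gaussian matrix $G_k$ onto $U^\perp$. In all cases,

$$O^{-1}v\in U+\operatorname{span}\{G_k\},\tag{14}$$

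where $U$ is the subspace before the query and $G_1,\dots,G_{\bar K+1}$ are independent.

The rows of these matrices span a uniformly random subspace of $\mathbb R^D$ of dimension $M(\bar K+1)$. Let $e$ be the projection of $e_1$ onto its orthogonal complement. Then $\mathbb E(1-\|e\|^2)\le\delta/2$, so $\|e\|^2\ge1/2$ with probability at least $1-\delta$.

On this event define $\Pi X=Xe/\|e\|^2$. For every $a\in\mathbb R^M$,

$$\Pi G_k=0,\qquad \Pi(ae_1^{\mathsf T})=a,\qquad \Pi(J_i(s)X)=J_i(s)\Pi X.$$

By (14) and induction, $\Pi U$ always lies in the reachable space of the calls made so far. Hence $\Pi O^{-1}\hat x\in S(\tau)$. The claim follows from

$$\|\hat x-OX^\star\|=\|O^{-1}\hat x-X^\star\|_F\ge\|e\|\,\|\Pi O^{-1}\hat x-x^\star\|.\qquad\square$$

The first of our two constructions is hard at every step size.

**Lemma 3** (Chain) *Let $\emptyset\ne I\subseteq\{1,\dots,n\}$, $\ell=\sum_{i\in I}\ell_i$ and $\chi=1+\ell/\mu$. For each integer $K\ge0$ there is a quadratic instance with $x^\star\ne0$ such that*

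$$\operatorname{dist}(x^\star,S(\tau))\ge\frac{\theta(\chi)^{K+1}}{2\sqrt{K+2}}\|x^\star\|$$

*whenever $\tau$ has at most $K$ calls to index $0$, or at most $K$ calls to indices in $I$.*

*Proof* Put $H=K+2$ and $\theta=\theta(\chi)$. On $\mathbb R^{2H}$, let $\psi_0$ be the indicator of $\{x:x_{2k-1}=x_{2k},\ 1\le k\le H\}$. Let

$$\psi_i(x)=\frac{\ell_i}4\sum_{k=1}^{H-1}(x_{2k}-x_{2k+1})^2\quad(i\in I),$$

let the other forms vanish, and take $b=b_1e_1$.

Calls to index $0$ mix only the coordinate pairs $(2k-1,2k)$. Calls to $I$ mix only the pairs $(2k,2k+1)$. Under either hypothesis, every vector in $S(\tau)$ is supported on the first $2K+2$ coordinates, so its last two coordinates vanish.

In the variables $y_k=x_{2k-1}=x_{2k}$, the objective is

$$\mu\sum_{k=1}^Hy_k^2+\frac\ell4\sum_{k=1}^{H-1}(y_k-y_{k+1})^2-b_1y_1.$$

For $2\le k\le H$, stationarity reads $y_{k-1}+y_{k+1}=(2+4\mu/\ell)y_k$, with $y_{H+1}=y_H$. Since $\theta+1/\theta=2+4\mu/\ell$, these equations are solved by $y_k=\theta^k+\theta^{2H+1-k}$. Choose $b_1$ so that the equation for $k=1$ also holds. The claim follows from $y_H\ge\theta^H$ and $\|y\|\le2\theta\sqrt H$. □

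The second construction exploits the restriction on the step size.

**Lemma 4** (Diagonal instance) *Fix an index $i$ and put $s=s_i$. For $j\ne i$, let $\psi_j=\frac{a_j}2\|\cdot\|^2$ with finite $a_j\in[0,\ell_j]$. Put $\sigma=\mu+\sum_{j\ne i}a_j$ and assume $s\sigma\ne1$. Let $\chi>1$ be the ratio of the largest to the smallest value of*

$$t(\lambda)=\frac{s(\lambda+\sigma)}{1+s\lambda},\qquad\lambda\in[0,\ell_i],$$

*where $t(\infty)=1$. For each integer $K\ge0$ one can choose $\psi_i$ and $b$ so that $x^\star\ne0$ and*

$$\operatorname{dist}(x^\star,S(\tau))\ge\frac{\theta(\chi)^{K+1}}{|s\sigma-1|\sqrt{K+2}}\|x^\star\|$$

*whenever $\tau$ has at most $K$ calls to index $i$ and their steps $s'$ satisfy $(s'-s)(s\sigma-1)\ge0$.*

*Proof* The function $t$ is strictly monotone, and its range is a compact interval of positive numbers. Let $t_k=t(\lambda_k)$, $1\le k\le K+2$, be the extremal points of the Chebyshev polynomial of degree $K+1$ on this interval. Set

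$$\psi_i(x)=\frac12\sum_k\lambda_kx_k^2,\qquad b_k=\frac{(s\sigma-1)t_k}s.$$

The value $\lambda_k=\infty$ can occur only for $i=0$ and means the constraint $x_k=0$. Since $t(\lambda)-1=(s\sigma-1)/(1+s\lambda)$, we have

$$x_k^\star=\frac{b_k}{\lambda_k+\sigma}=t_k-1,\qquad \|x^\star\|\le|s\sigma-1|\sqrt{K+2}.$$

For a permitted step $s'$, the numbers $s'\sigma-1$ and $s\sigma-1$ have the same sign, so $\nu=(s'-s)/(s(s'\sigma-1))\ge0$. Substitution gives

$$1-\nu t(\lambda)=\frac{s\sigma-1}{s'\sigma-1}\cdot\frac{1+s'\lambda}{1+s\lambda},\qquad \frac1{1+s'\lambda}=\frac{t(\lambda)-1}{(s'\sigma-1)(1-\nu t(\lambda))}.$$

Both identities extend to $\lambda=\infty$. The first shows that $0<1-\nu t_k\le1$, and the second describes the diagonal matrix $J_i(s')$. For $j\ne i$, the maps $J_j$ are multiples of the identity.

Let $W(t)$ be the product of the factors $1-\nu t$ over the calls to index $i$. By induction, each $v\in S(\tau)$ has coordinates $v_k=t_kP(t_k)/W(t_k)$ for some polynomial $P$ of degree at most $K$. Therefore

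$$|v_k-x_k^\star|=\frac{|\rho(t_k)|}{W(t_k)}\ge|\rho(t_k)|,\qquad \rho(t)=tP(t)+(1-t)W(t).$$

Here $\deg\rho\le K+1$ and $\rho(0)=1$.

Let $\rho_0$ be the Chebyshev polynomial above, scaled so that $\rho_0(0)=1$. With $\theta=\theta(\chi)$, its values at the $t_k$ alternate in sign and have modulus $2/(\theta^{K+1}+\theta^{-K-1})\ge\theta^{K+1}$. If $|\rho(t_k)|<\theta^{K+1}$ for all $k$, then the nonzero polynomial $\rho_0-\rho$ would have $K+1$ positive roots and a root at zero. Its degree rules this out. Hence $\|v-x^\star\|\ge\theta^{K+1}$. □

### 6.2 Main results

**Theorem 1** (Upper bound) *For every instance of (2) satisfying (6) and all $s_0,\dots,s_n>0$, Algorithm 1 satisfies*

$$\mathbb E\|x^k-x^\star\|^2\le4Q\Big(1-\frac1N\Big)^kR^2.$$

*For $\epsilon\in(0,1)$, stopping at $k=\lceil N\log(4Q/\epsilon)\rceil$ gives an $\epsilon$-solver whose expected number of calls to each $\varphi_i$ is at most $2+(\sqrt{c_i}+1)\log(4Q/\epsilon)$.*

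*Proof* Subtract $x^\star$ from $x,y,\xi_j$ and subtract $g_i^\star$ from $z_i$, keeping the same symbols. Since $\mu x^\star+\sum_ig_i^\star=0$, equations (8), (9) and the formula for $x^+$ keep their form. Define

$$T=\mu\|x\|^2+\sum_{i=0}^n\Big(w_i\|z_i\|^2+\frac{2\omega_i}{N_i}B_i\Big),\qquad w_i=\frac{\eta_i+2/\ell_i}{N_i},$$

$$V=\mu\|x\|^2+\sum_{i=1}^n\frac{\|z_i\|^2}{\ell_i}.$$

For $i\ge1$ we have $\ell_i\eta_i=\sqrt{c_i}-1$, so $w_i=1/\ell_i$. Also $w_0L\le c_0/N_0^2=(1-1/N_0)^2\le1-1/N$.

*The correction step.* Step (8) replaces $z_0$ by $(1-\frac1N)z_0-\frac1N(\mu x+\sum_{i\ge1}z_i)$. By Cauchy–Schwarz, $\|\mu x+\sum_{i\ge1}z_i\|^2\le LV$. By convexity of the squared norm, the value $T'$ after this step satisfies

$$T'\le T-\frac{w_0}N\|z_0\|^2+\frac1N\Big(1-\frac1N\Big)V.\tag{15}$$

The quantities $V$ and $B_i$ do not change.

*The sampled step.* In this paragraph $z_0$ is the corrected value. For every $j$, let $z_j^+$ and $B_j^+$ be the values obtained if $j$ is drawn, and put $\Delta_j=z_j^+-z_j$. Taking the expectation over $j$ and using $1/(\mu N_j)\le\eta_j$ gives

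$$\mathbb ET^+\le T'-\mu\|x\|^2+\mu\|y\|^2+\frac1N\sum_{j=0}^nA_j,$$

where

$$A_j=-2\langle y,\Delta_j\rangle+\eta_j\|\Delta_j\|^2+\Big(\eta_j+\frac2{\ell_j}\Big)\big(\|z_j^+\|^2-\|z_j\|^2\big)+2\omega_j(B_j^+-B_j).$$

Since $\xi_j=y-\eta_j\Delta_j$, we have the identity

$$-2\langle y,\Delta_j\rangle+\eta_j\big(\|\Delta_j\|^2+\|z_j^+\|^2-\|z_j\|^2\big)=2\langle y,z_j\rangle-2\langle\xi_j,z_j^+\rangle.$$

Lemma 1 then gives $A_j\le2\langle y,z_j\rangle-2\|z_j\|^2/\ell_j-2B_j$. With $Z=\sum_jz_j$, equation (9) gives

$$\mu\|y\|^2+\frac2N\langle y,Z\rangle\le\mu\Big\|y+\frac Z{\mu N}\Big\|^2=\Big(1-\frac1N\Big)^2\mu\|x\|^2.$$

Consequently,

$$\mathbb ET^+\le T'-\frac1N\Big[\Big(2-\frac1N\Big)V+2\sum_jB_j\Big].\tag{16}$$

Combine (15) and (16), with $z_0$ again denoting the uncorrected value. Since $\omega_j\le N_j$,

$$\mathbb ET^+\le T-\frac1N\Big[V+w_0\|z_0\|^2+2\sum_jB_j\Big]\le\Big(1-\frac1N\Big)T.$$

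*The initial value.* By (6), initially $V\le\mu R^2$ and $\|g_0^\star\|^2\le L\mu R^2$, so $w_0\|z_0\|^2\le\mu R^2$. Let $\hat s_i=s_i+1/\ell_i$. The initial calls give $q_i+\hat s_ig_i=0$, while $q_i^\star+\hat s_ig_i^\star=x^\star+s_ig_i^\star$. By (12) and $4\langle a,a'\rangle\le\|a+a'\|^2$,

$$2B_i\le\frac{\|x^\star+s_ig_i^\star\|^2}{2\hat s_i}\le\frac{\|x^\star\|^2}{\hat s_i}+s_i\|g_i^\star\|^2.$$

For $i\ge1$ we have $1/\hat s_i\le\ell_i$ and $s_i\le Q/\ell_i$, so these terms sum to at most $Q\mu R^2$. For $i=0$ we have $1/s_0\le c_0\mu$ and $s_0L\le c_0$, so the term is at most $2Q\mu R^2$. Thus initially $T\le(2+3Q)\mu R^2\le4Q\mu R^2$, which proves the rate.

Finally, index $i$ is called $1+kN_i/N$ times in expectation. □

**Theorem 2** (Lower bound) *Fix the parameters of (2), a radius $R>0$, integers $K_0,\dots,K_n,\bar K\ge0$, and $\delta\in(0,1)$. In sufficiently large dimension there is a random quadratic instance satisfying (6) on which every algorithm with steps in the sets $\Gamma_i$ has the following property with probability at least $1-\delta$. If it stops within $\bar K$ calls, then for every index $i$ that it called at most $K_i$ times,*

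$$\|\hat x-x^\star\|^2\ge\frac{\theta(c_i)^{2K_i+2}}{32\,Q^4(K_i+2)^3}R^2.\tag{17}$$

*Proof* For each $i$ we build a quadratic instance, called block $i$. With $K=K_i$, it will satisfy

$$\operatorname{dist}(x^\star,S(\tau))\ge\frac{\theta(c_i)^{K+1}}{4Q(K+2)^{3/2}}\|x^\star\|\tag{18}$$

whenever $\tau$ has at most $K$ calls to index $i$, all with steps in $\Gamma_i$. There are five cases.

1. If $i\ge1$ and $s_i\le1/\mu$, use Lemma 3 with $I=\{i\}$. Then $\chi=c_i$.
2. If $i=0$ and $1/L\le s_0\le1/\mu$, use Lemma 3 with $I=\{1,\dots,n\}$. Then $\chi=\kappa=c_0$.
3. If $i=0$ and $s_0<1/L$, use Lemma 4 with $\sigma=\mu$. Then $\chi=1/(s_0\mu)=c_0$ and $|s_0\sigma-1|\le1$.
4. If $i=0$ and $s_0>1/\mu$, use Lemma 4 with $\sigma=L$. Then $\chi=s_0L=c_0$ and $|s_0\sigma-1|\le Q$.
5. If $i\ge1$ and $s_i>1/\mu$, use Lemma 4 with $s_i\sigma=2(K+1)Q$. Since $Q\ge\mu s_i$, we can take $a_0=\sigma-\mu\ge0$ and all other $a_j=0$.

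In the first four cases (18) is immediate. In the fifth, $\chi=c_is_i\sigma/(s_i\sigma+c_i-1)\le c_i$. Since $\theta(c)=(c-1)/(\sqrt c+1)^2$,

$$\frac{\theta(\chi)}{\theta(c_i)}\ge\frac{\chi-1}{c_i-1}=1-\frac{c_i}{s_i\sigma+c_i-1}\ge1-\frac1{2(K+1)}.$$

Bernoulli's inequality gives $\theta(\chi)^{K+1}\ge\frac12\theta(c_i)^{K+1}$, and (18) follows.

Scale the linear term of each block so that its solution has squared norm $R^2/((n+1)\kappa)\ge R^2/Q^2$. Take the direct sum of the blocks and place the linear term in $\varphi_0$. Then $\|g_i^\star\|\le\ell_i\|x^\star\|$ for $i\ge1$, so the left side of (6) is at most $\kappa\|x^\star\|^2=R^2$.

The projection of the reachable space onto a block lies in that block's reachable space. Lemma 2 and (18) now give (17). □

**Corollary 1** (All counts at once) *For each $\delta\in(0,1)$ there is a constant $C_\delta$, depending only on $\delta$, with the following property. Let $\epsilon\le Q^{-C_\delta}$. Every $\epsilon$-solver with steps in the sets $\Gamma_i$ has a quadratic instance on which, with probability at least $1-\delta$, it calls every $\varphi_i$ with $c_i\ge2$ at least*

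$$(1-\delta)\frac{\sqrt{c_i}-1}4\log\frac1\epsilon$$

*times.*

*Proof* Put $\Lambda=\log(1/\epsilon)$, and let $K_i$ be the integer part of the displayed number. Since $\log(1/\theta(c))\le2/(\sqrt c-1)$, we have $\theta(c_i)^{2K_i}\ge\epsilon^{1-\delta}$. If $c_i\ge2$ and $\Lambda\ge2$, then also $\theta(c_i)>1/6$ and $K_i+2\le\sqrt Q\,\Lambda$. The right side of (17) is therefore at least

$$\frac{e^{\delta\Lambda}}{1152\,Q^{11/2}\Lambda^3}\,\epsilon R^2.$$

Because $Q\ge2$ and $\Lambda\ge C_\delta\log Q$, this exceeds $3\epsilon R^2/\delta$ when $C_\delta$ is large enough.

Apply Theorem 2 with failure probability $\delta/3$, and with $\bar K$ at least $3/\delta$ times the solver's bound on its expected number of calls. By Markov's inequality, the solver exceeds $\bar K$ calls with probability at most $\delta/3$. Likewise, its squared error exceeds $3\epsilon R^2/\delta$ with probability at most $\delta/3$. Outside these three events, each index with $c_i\ge2$ is called more than $K_i$ times. Averaging over the random instance yields a fixed instance with the stated property. □

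We now return to problem (1).

**Theorem 3** (One common step size) *There is an absolute constant $C$ such that the following holds. Let $\kappa\ge n+1$, $\gamma\in(0,\infty)$ and $\epsilon\le c_h^{-C}$, with $c_h$ as in (5). The complexity of (1) with the oracles $\operatorname{prox}^\gamma_{f_i}$ and $\operatorname{prox}^\gamma_h$ is*

$$\Theta\Big(\Big(\sqrt{n\kappa}+n\sqrt{\min\{\gamma L,\kappa\}}+\sqrt{\gamma L}+\frac1{\sqrt{\gamma\mu}}\Big)\log\frac1\epsilon\Big),\tag{19}$$

*with absolute implied constants. Over any family of such parameters, it is $\mathcal O(\sqrt{n\kappa}\log(1/\epsilon))$ if and only if $\gamma=\Omega(1/(nL))$ and $\gamma=\mathcal O(1/(n\mu))$.*

*Proof* By (4) and (5), $2\le c_f\le\kappa\le c_h$ and $\mu s_i\le n$ for $i\ge1$. Hence $Q=c_h$. Theorem 1 and Corollary 1 with $\delta=1/2$ show that the complexity is $\Theta((n\sqrt{c_f}+\sqrt{c_h})\log(1/\epsilon))$. Since $c_f=\Theta(\kappa\max\{1/n,\min\{\gamma\mu,1\}\})$, this is (19).

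Dividing (19) by $\sqrt{n\kappa}\log(1/\epsilon)$ leaves

$$1+\sqrt{n\min\{\gamma\mu,1\}}+\sqrt{\gamma\mu/n}+1/\sqrt{n\gamma L}.$$

This is bounded under the two conditions on $\gamma$. Conversely, suppose that it is at most $\sqrt A$. Then $n\gamma L\ge1/A$. If $\gamma\mu\le1$, then $n\gamma\mu\le A$. Otherwise $n\le A$ and $\gamma\mu\le An$, so $n\gamma\mu\le A^3$. □

The next theorem shows that the penalty for large steps does not depend on having a regularizer.

**Theorem 4** (No regularizer) *There is an absolute constant $C$ such that the following holds. Let $h=0$, $n\ge2$ and $\gamma\in[1/(n\mu),\infty]$. Put $c=(1+\gamma L)/(1+\gamma\mu)$, with $c=\kappa$ when $\gamma=\infty$. If $c\ge4$ and $\epsilon\le(n\kappa)^{-C}$, then the complexity of (1) at step $\gamma$ is*

$$\Theta\big(n\sqrt c\,\log(1/\epsilon)\big).$$

*The same holds if all steps in $[\gamma,\infty]$ are available.*

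*Proof* For the upper bound, run Algorithm 1 with $\varphi_0=0$ and $s_0=1/\mu$, so that $Q\le n\kappa$. Since $\gamma\mu/(1+\gamma\mu)\ge1/(2n)$, equation (5) gives $c_f\le2c$. Theorem 1 now gives the claimed number of calls to the losses.

For the lower bound, write $\ell$ and $s$ for the common values of $\ell_i$ and $s_i$ in (4). Then $1+s\ell=c$. For each $i\ge1$, use Lemma 4 with $K=K_i$, $a_0=0$, and $a_j=\ell$ for the other losses. We have $\sigma=L-\ell\ge L/2\ge\ell$, and hence

$$1<s\sigma\le n\kappa,\qquad \chi=c\sigma/L\in[c/2,c].$$

Every step in $[\gamma,\infty]$ corresponds to some $s'\ge s$, which Lemma 4 permits.

Take the direct sum of these $n$ blocks and place the linear term in $\varphi_1$. Then $\|g_j^\star\|\le\ell\|x^\star\|$ for $j\ge2$, and optimality gives $\|g_1^\star\|\le L\|x^\star\|$. Since $\kappa\ge c\ge4$ and $n\ge2$, the left side of (6) is at most

$$\Big(\kappa+\frac{L^2}{\mu\ell}\Big)\|x^\star\|^2\le2n\kappa\|x^\star\|^2.$$

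We may therefore give each block a solution of squared norm $R^2/(2n^2\kappa)$. Lemmas 2 and 4 then give (17) for $1\le i\le n$, with $Q$ replaced by $n\kappa$ and $c_i$ replaced by $\chi\in[2,n\kappa]$. The proof of Corollary 1 applies with these replacements and yields $\Omega(n\sqrt\chi\log(1/\epsilon))$ calls. □

**Remark 1** For $\kappa\ge n+1$, Theorem 2 of Liu et al. (2019) uses a step of order $1/L$ and gives $\mathcal O(\kappa\log(1/\epsilon))$ calls to the losses and as many to $h$. With the same operators and at high accuracy, the optimal counts are $\Theta(\sqrt{n\kappa}\log(1/\epsilon))$ for the losses and $\Theta(\sqrt\kappa\log(1/\epsilon))$ for $h$. Changing the algorithm thus improves these two guarantees by factors of order $\sqrt{\kappa/n}$ and $\sqrt\kappa$, and by no more.

## 7 Conclusion

For smooth strongly convex losses with $\kappa\ge n+1$, we have determined the dimension-free, high-accuracy complexity of regularized finite-sum minimization at every proximal step size. Up to constants, acceleration is possible exactly on the window $[1/(nL),1/(n\mu)]$. The regularizer sets the lower end of the window and the losses set the upper end. Algorithm 1 attains the optimal order of calls to every function, and the leading constants in the two bounds differ by a factor that tends to four as $c_i$ grows.

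The exact constant remains open, as does the complexity at moderate accuracy or with nonsmooth losses.
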